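\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\JJ}{\mathcal{J}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\qed}{\hspace*{\fill}\rule{2mm}{2mm}\par}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\vec}[1]{\underline{#1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}

\begin{document}
\title{A short proof of the radix-2 factorization for signals with spectral frequency support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N$ be a power of $2$ and let $\JJ\subseteq\Z_N$ be a spectral set of size $k\geq 2$. Reddy, Prabhu Tej, Siripuram and Osgood proved that a suitable $k\times k$ submatrix of the DFT matrix with rows $\JJ$ has a radix-2 block factorization, which gives an $O(k\log k)$ DFT for signals with known frequency support $\JJ$. We give a short, self-contained proof that needs no classification of spectral sets. It uses one vanishing sum of roots of unity and one block matrix product. The same argument recovers their sampling pattern, and shows that for $N$ a power of $2$ every unitary $k\times k$ submatrix can be applied to a vector in $O(k\log k)$ arithmetic operations.
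\end{abstract}

\section{Introduction}\label{sec:intro}
The Discrete Fourier Transform (DFT) of a signal $\vec{x}$ of length $N$ is $\F\vec{x}$, where
\[
\F=\left(\omega^{jt}\right)_{j,t=0}^{N-1},\qquad \omega=e^{-2\pi i/N}.
\]
Throughout, $N$ is a power of $2$. The radix-2 FFT \cite{CT} evaluates $\F\vec{x}$ in $O(N\log N)$ operations\footnote{As in \cite{RTSO}, we count complex additions and multiplications. Index sets, permutations and twiddle factors do not depend on the signal and are taken as precomputed.} by reducing it to two copies of a transform of half the size. If $\F\vec{x}$ is known to vanish outside a set $\JJ$ of $k$ frequencies, one would like to make the same reduction on a matrix of size $k$. Write $\F(\JJ,\II)$ for the submatrix of $\F$ with rows $\JJ$ and columns $\II$.

\begin{problem}\label{prob}
Given the frequency support $\JJ$, find $k$ sampling locations $\II$ for which $\F(\JJ,\II)$ is unitary and reduces to two copies of a unitary Fourier submatrix of size $k/2$.
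\end{problem}

Here and below, a $k\times k$ matrix $H$ is called \emph{unitary} if $HH^*=kI$, or equivalently $H^*H=kI$. A solution can exist only for the following supports.

\begin{defn}
A nonempty set $\JJ\subseteq\Z_N$ is \emph{spectral} if $\F(\JJ,\Lambda)$ is square and unitary for some $\Lambda\subseteq\Z_N$. Such a $\Lambda$ is a \emph{spectrum} of $\JJ$.
\end{defn}

Reddy, Prabhu Tej, Siripuram and Osgood \cite[Theorem~1]{RTSO} solved Problem~\ref{prob} for every spectral $\JJ$ with $k\geq 2$. Their proof first determines the binary digit structure of $\JJ$ and of its spectra, using a classification of convolution idempotents.

We show that this step can be omitted. Take any spectrum containing $0$. A single column of the corresponding unitary matrix pairs off the rows, and puts the matrix in the form
\[
\begin{pmatrix}A&B\\A&-B\end{pmatrix}.
\]
The blocks $A$ and $B$ are then forced to be unitary. Replacing the column indices of $B$ by a translate of those of $A$ proves the theorem.

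Section~\ref{sec:related} compares this argument with earlier ones, and Section~\ref{sec:prelim} records the two standard facts that we need. Section~\ref{sec:main} states the theorem, its explicit recursive form, and an extension to arbitrary spectra that answers a question raised in \cite{RTSO}. All proofs are in Section~\ref{sec:proofs}.

\section{Motivations and connections to the spectral set literature}\label{sec:related}
Spectral sets in cyclic groups of prime power order are well understood, through work on Fuglede's conjecture \cite{Fuglede}. The usual approach is a global count, due to {\L}aba \cite[Theorem~1.5(ii)]{Laba}. If the differences of a spectrum have $r$ distinct $2$-adic valuations, then $r$ distinct cyclotomic polynomials divide $\sum_{j\in\JJ}x^j$, which gives $2^r\mid k$. A separate combinatorial argument gives $k\leq 2^r$. Malikiosis and Kolountzakis \cite[Section~4]{MK} give a brief variant of this count. The equality case is described by homogeneous trees in Fan, Fan and Shi \cite{FFS}, and by conforming digit tables in \cite{RTSO}, which relies on \cite{SO}. The later paper \cite{PSO} develops the fast algorithm in terms of trees.

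Along this route one proves two opposite bounds involving all scales, extracts the shape of $\JJ$ from their equality, and only then computes the blocks. Our proof of Theorem~\ref{thm:main} looks at one scale. It needs neither bound, no trees or digit tables, and no induction. That $k$ is a power of $2$ comes out as a consequence.

The tools have precedents. Lemma~\ref{lem:pairs} is classical; see \cite[Lemma~2.5]{FFS}. Splitting a spectral set into smaller ones appears in \cite[Proposition~5.4]{MK}, and normalizing a spectrum and descending along cosets are among the reductions of Kiss, Malikiosis, Somlai and Vizer \cite[Section~4]{KMSV}. The closest result we know is the Fourier splitting of weighted character projections used by Song and Wang \cite[Lemmas~2.2--2.3]{SW} for groups of order $p^aq^b$. Our Lemma~\ref{lem:split} is essentially its simplest case, transposed and proved directly. The block pattern is that of Di\c{t}\u{a}'s construction of complex Hadamard matrices, which is linked to spectral sets in \cite{MRS}. Our contribution is the observation that one such splitting, followed by an exchange of half the spectrum, gives the whole theorem of \cite{RTSO}. None of these results is assumed below.

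\section{Preliminary observations}\label{sec:prelim}
We represent the elements of $\Z_N$ by $0,\ldots,N-1$. Suppose that $\F\vec{x}$ vanishes outside $\JJ$ and that $\Lambda$ is a spectrum of $\JJ$. Fourier inversion gives $\vec{x}_\Lambda=\frac1N\F(\JJ,\Lambda)^*(\F\vec{x})_\JJ$, where subscripts denote restriction. Hence
\begin{equation}\label{eq:recover}
(\F\vec{x})_\JJ=\frac Nk\,\F(\JJ,\Lambda)\,\vec{x}_\Lambda .
\end{equation}
So the DFT costs $k$ samples, one product with $\F(\JJ,\Lambda)$, and a rescaling.

The first fact we need is that shifting the columns only rescales the rows. For any index sets and any $c\in\Z_N$,
\begin{equation}\label{eq:shift}
\F(\JJ,c+\Lambda)=\diag\left(\omega^{jc}\right)_{j\in\JJ}\,\F(\JJ,\Lambda).
\end{equation}
In particular, translates of a spectrum are spectra, so every spectral set has a spectrum containing $0$. The second fact is our only input from algebra.

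\begin{lemma}\label{lem:pairs}
Let $N\geq2$ be a power of $2$. A finite list of $N$-th roots of unity with sum zero can be partitioned into pairs $z,-z$.
\end{lemma}

\section{Main result}\label{sec:main}
The following is \cite[Theorem~1]{RTSO}. The condition $k\geq2$, implicit there, is needed for the blocks to exist.

\begin{theorem}\label{thm:main}
Let $N$ be a power of $2$ and let $\JJ\subseteq\Z_N$ be spectral, of size $k\geq2$. Then $\JJ$ has a spectrum $\II$ such that, with suitably ordered rows and columns,
\begin{equation}\label{eq:main}
\F(\JJ,\II)=\begin{pmatrix}I&D\\I&-D\end{pmatrix}\begin{pmatrix}M&0\\0&M\end{pmatrix},
\end{equation}
where $D$ is diagonal and $M$ is a unitary submatrix of $\F$ of size $k/2$.
\end{theorem}

The algorithm of \cite{RTSO} uses a particular $\II$ and a particular ordering, for which $M$ factors again in the same way. We recover these as well. A power of two $p$ is a \emph{pivot} of $\JJ$ if two elements of $\JJ$ differ by an odd multiple of $p$. Equivalently, the lowest binary digit in which they differ is the digit of weight $p$. Let $p_1<\cdots<p_r$ be the pivots.
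\begin{enumerate}
\item Form the list $\II_\JJ$ by starting from $(0)$ and, for $s=1,\ldots,r$ in turn, appending a copy of the current list shifted by $N/(2p_s)$.
\item Sort $\JJ$ lexicographically by its pivot digits, comparing digit $p_r$ first and digit $p_1$ last. There are no ties, since any two elements differ at a pivot.
\end{enumerate}
These are the samples and orderings of \cite{RTSO}. The set $\II_\JJ$ is also, up to scaling, the spectrum constructed in \cite{Laba}.

\begin{theorem}\label{thm:explicit}
Let $N$ be a power of $2$ and let $\JJ\subseteq\Z_N$ be spectral, of size $k$, with $r$ pivots. Then $\II_\JJ$ is a spectrum of $\JJ$, and so $k=2^r$. If $k\geq2$, the set $\JJ_0$ of elements of $\JJ$ whose digit $p_r$ is zero is spectral. With the orderings above, $\F(\JJ,\II_\JJ)$ then has the form \eqref{eq:main} with
\[
M=\F(\JJ_0,\II_{\JJ_0}),\qquad D=\diag\left(\omega^{jN/(2p_r)}\right)_{j\in\JJ_0}.
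\]
\end{theorem}

The cost of applying $\F(\JJ,\II_\JJ)$ therefore satisfies $T(k)\leq 2T(k/2)+3k/2$ and $T(1)=0$. Thus $T(k)\leq\frac32k\log_2k$, and \eqref{eq:recover} yields the DFT in $O(k\log k)$ operations.

It is asked in \cite[Section~III]{RTSO} whether a block structure permitting $O(k\log k)$ computation is present in every unitary submatrix. It is, provided that the two blocks may differ.

\begin{theorem}\label{thm:any}
Let $N$ be a power of $2$. Up to row and column permutations, every unitary submatrix of $\F$ of size $k\geq2$ equals
\[
E\begin{pmatrix}I&I\\I&-I\end{pmatrix}\begin{pmatrix}A&0\\0&B\end{pmatrix},
\]
where $E$ is diagonal and $A,B$ are unitary submatrices of $\F$ of size $k/2$. It can be applied to a vector in at most $2k\log_2k+k$ operations.
\end{theorem}

For example, let $N=32$, $\JJ=(1,5,17,21)$ and $\Lambda=(0,4,1,13)$. Then $\F(\JJ,\Lambda)$ is unitary and has the form in Theorem~\ref{thm:any}, with $E=I$ and
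\[
A=\begin{pmatrix}1&\omega^4\\1&-\omega^4\end{pmatrix},\qquad
B=\begin{pmatrix}\omega&\omega^{13}\\\omega^5&\omega\end{pmatrix}.
\]
Exchanging the columns $(1,13)$ for $1+(0,4)$ turns $B$ into $\diag(\omega,\omega^5)A$. This gives \eqref{eq:main} with $\II=\II_\JJ=(0,4,1,5)$.

No reordering can replace this exchange. In each row of a $4\times4$ matrix of the form \eqref{eq:main}, the two outer entries have the same product as the two inner ones. For the row $j=1$, this would divide $\Lambda$ into two pairs with equal sums modulo $32$. The three possible divisions give the sums $(4,14)$, $(1,17)$ and $(13,5)$. So the exact form \eqref{eq:main} does not hold for all spectra.

\section{Proofs}\label{sec:proofs}
All three theorems follow from the next lemma.

\begin{lemma}\label{lem:split}
Let $N$ be a power of $2$, and let $H=\F(\JJ,\Lambda)$ be unitary of size $k\geq2$, with $0\in\Lambda$. Let $d$ be the largest power of $2$ dividing all elements of $\Lambda$. Split $\Lambda$ into the set $\Lambda_0$ of even multiples of $d$ and the set $\Lambda_1$ of odd multiples.
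\begin{enumerate}
\item[(a)] $\JJ$ can be partitioned into pairs $\{j,j'\}$ such that
\begin{equation}\label{eq:sign}
\omega^{j't}=(-1)^{t/d}\,\omega^{jt}\quad\text{whenever } d\mid t.
\end{equation}
\item[(b)] Let $\JJ_0$ contain one element from each pair, chosen arbitrarily. List $\JJ_0$ first, followed by the partners in the same order. Then
\[
H=\begin{pmatrix}A&B\\A&-B\end{pmatrix},
\]
where $A=\F(\JJ_0,\Lambda_0)$ and $B=\F(\JJ_0,\Lambda_1)$ are unitary of size $k/2$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:pairs}}
Put $m=N/2$. The number $\omega$ is a root of $x^m+1$. This polynomial is irreducible over $\mathbb{Q}$ by Eisenstein's criterion, since $(x+1)^m+1$ is congruent to $x^m$ modulo $2$ and has constant term $2$. So $1,\omega,\ldots,\omega^{m-1}$ are linearly independent over $\mathbb{Q}$. The $N$-th roots of unity are these numbers and their negatives. In a vanishing sum, each must therefore occur as often as its negative. \qed

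\subsection{Proof of Lemma \ref{lem:split}}
By the choice of $d$, the set $\Lambda$ contains some $ud$ with $u$ odd. This column is orthogonal to column $0$, which consists of ones, so $\sum_{j\in\JJ}\omega^{jud}=0$. Lemma~\ref{lem:pairs} partitions $\JJ$ into pairs with $\omega^{j'ud}=-\omega^{jud}$. Raising both sides to the inverse of $u$ modulo $N$, which is odd, gives $\omega^{j'd}=-\omega^{jd}$. Taking powers gives (a).

The block shape in (b) is immediate from \eqref{eq:sign}. The two upper blocks of the identity $HH^*=kI$ read
\[
AA^*+BB^*=kI,\qquad AA^*-BB^*=0,
\]
so $AA^*=BB^*=\frac k2I$. The entries of $A$ and $B$ have modulus one, so the diagonals of $AA^*$ and $BB^*$ count their columns. Both matrices are thus square of size $k/2$, and unitary. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Apply Lemma~\ref{lem:split} to a spectrum of $\JJ$ containing $0$, and set
\[
\II=(\Lambda_0,\ d+\Lambda_0),\quad M=A,\quad D=\diag\left(\omega^{jd}\right)_{j\in\JJ_0}.
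\]
By \eqref{eq:shift} we have $\F(\JJ_0,d+\Lambda_0)=DM$. The first half of $\II$ consists of even multiples of $d$ and the second half of odd multiples, so \eqref{eq:sign} gives
\begin{equation}\label{eq:blocks}
\F(\JJ,\II)=\begin{pmatrix}M&DM\\M&-DM\end{pmatrix}.
\end{equation}
This is \eqref{eq:main}. Since $MM^*=\frac k2I$ and $DD^*=I$, the matrix \eqref{eq:blocks} is unitary. \qed

\subsection{Proof of Theorem \ref{thm:explicit}}
We use induction on $k$. For $k=1$ there are no pivots and the matrix is $(1)$. For $k\geq2$, apply Lemma~\ref{lem:split} to a spectrum $\Lambda$ containing $0$, and put $p=N/(2d)$.

With $t=d$, equation \eqref{eq:sign} says that $j'\equiv j+p\pmod{2p}$. Thus partners agree below digit $p$ and differ in it, and $p$ is a pivot. Row $j$ of $\F(\JJ,\Lambda)$ depends only on $j$ modulo $2p$, and the rows are distinct, so there is no larger pivot. Hence $p=p_r$.

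The set $\JJ_0$ of the theorem contains one element from each pair, so it is spectral by Lemma~\ref{lem:split}(b). It has the same residues modulo $p$ as $\JJ$, and its digit $p$ is constant. Its pivots are therefore $p_1,\ldots,p_{r-1}$. It follows that $\II_\JJ=(\II_{\JJ_0},\,d+\II_{\JJ_0})$, where $\II_{\JJ_0}$ consists of even multiples of $d$. Since partners share their lower digits, the sorted list $\JJ$ is the sorted list $\JJ_0$ followed by the partners in the same order.

As before, \eqref{eq:shift} and \eqref{eq:sign} give \eqref{eq:blocks}, now with $\II=\II_\JJ$ and $M=\F(\JJ_0,\II_{\JJ_0})$. By induction $M$ is unitary, and hence so is $\F(\JJ,\II_\JJ)$. \qed

\subsection{Proof of Theorem \ref{thm:any}}
Let $\F(\JJ,\Lambda)$ be the given submatrix and pick $c\in\Lambda$. By \eqref{eq:shift} it equals $E\,\F(\JJ,\Lambda-c)$ with $E=\diag(\omega^{jc})_{j\in\JJ}$. Lemma~\ref{lem:split}(b), applied to $\Lambda-c$, gives the factorization.

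Let $S(k)$ be the largest cost of applying a unitary submatrix of size $k$. After the products with $A$ and $B$, we need $k$ additions and $k$ multiplications. So $S(k)\leq2S(k/2)+2k$ and $S(1)\leq1$, which gives $S(k)\leq2k\log_2k+k$. \qed

\begin{thebibliography}{11}

\bibitem{CT}
J.~W. Cooley and J.~W. Tukey, ``An algorithm for the machine calculation of complex Fourier series,'' \emph{Math. Comp.}, vol.~19, pp.~297--301, 1965.

\bibitem{RTSO}
P.~Charantej Reddy, V.~S.~S. Prabhu Tej, A.~Siripuram, and B.~Osgood, ``Computing the Discrete Fourier Transform of signals with spectral frequency support,'' arXiv:2102.12514, 2021.

\bibitem{Fuglede}
B.~Fuglede, ``Commuting self-adjoint partial differential operators and a group theoretic problem,'' \emph{J. Funct. Anal.}, vol.~16, pp.~101--121, 1974.

\bibitem{Laba}
I.~{\L}aba, ``The spectral set conjecture and multiplicative properties of roots of polynomials,'' \emph{J. London Math. Soc.}, vol.~65, pp.~661--671, 2002.

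\bibitem{MK}
R.~D. Malikiosis and M.~N. Kolountzakis, ``Fuglede's conjecture on cyclic groups of order $p^nq$,'' \emph{Discrete Analysis}, 2017:12.

\bibitem{FFS}
A.~Fan, S.~Fan, and R.~Shi, ``Compact open spectral sets in $\mathbb{Q}_p$,'' \emph{J. Funct. Anal.}, vol.~271, pp.~3628--3661, 2016.

\bibitem{SO}
A.~Siripuram and B.~Osgood, ``Convolution idempotents with a given zero-set,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.

\bibitem{PSO}
C.~R. Pochimireddy, A.~Siripuram, and B.~Osgood, ``Fast DFT computation for signals with structured support,'' arXiv:2211.15299, 2022.

\bibitem{KMSV}
G.~Kiss, R.~D. Malikiosis, G.~Somlai, and M.~Vizer, ``On the discrete Fuglede and Pompeiu problems,'' arXiv:1807.02844, 2018.

\bibitem{SW}
Z.-J. Song and W.-J. Wang, ``Fuglede's conjecture holds on $\Z_{p^aq^b}$,'' arXiv:2611.38476, 2026.

\bibitem{MRS}
M.~Matolcsi, J.~R\'effy, and F.~Sz\"oll\H{o}si, ``Constructions of complex Hadamard matrices via tiling Abelian groups,'' arXiv:quant-ph/0607073, 2006.

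\end{thebibliography}
\end{document}
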